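\documentclass[runningheads, envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\begin{document}
\title{Single-Crossing Preferences From Approval Ballots, by Quicksort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An approval ballot tells us which candidates a voter finds acceptable, but not
how the voter ranks them. Constantinescu and Wattenhofer showed that one can
decide in polynomial time whether a collection of approval ballots can be
completed to single-crossing rankings, and compute such rankings if they exist.
We give a short, self-contained proof of this theorem. First, we solve a system
of two-variable boolean equations to decide, for every two voters, which one
should come first. These decisions may be cyclic. We then run Quicksort on them
regardless, and show that the result is a single-crossing axis, provided that
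duplicate ballots are removed and nested ballots are compared by inclusion.
Correctness comes down to one four-step lemma about directed triangles.
\end{abstract}

\section{Introduction}\label{sec:intro}

A ballot that is easy to fill in usually leaves something out. In approval
voting, each voter marks the acceptable candidates, and all finer comparisons
are lost. One may still want to know whether the electorate could be arranged
along a political spectrum. A standard way to make this precise is the
single-crossing condition: the voters can be lined up so that, for any two
candidates, those preferring the one stand to the left of those preferring the
other. Approval ballots that can be completed to rankings with this property are
called \emph{possibly single-crossing} (PSC).

Elkind and Lackner \cite{EL15} asked whether PSC ballots can be recognized
efficiently. Constantinescu and Wattenhofer \cite{CW23} answered with a
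polynomial time algorithm that also produces the rankings. The difficulty lies
in transitivity. It is easy to decide, for every two voters, who stands to the
left, in a way that respects every pair of candidates. However, these decisions
need not add up to a linear order.

\textbf{Our Contribution}. We give a short proof of the main theorem of
\cite{CW23}, for arbitrary approval ballots and including the construction of
the rankings (Theorem~\ref{th:main}). The proofs in \cite{CW23,HHLM20} work out
which pairwise decisions force which others, and use this structure to avoid
cycles. We instead allow cycles, and show that the partition step of Quicksort
removes them without violating any constraint. This can be checked for one pair
of candidates at a time, so chains of forced decisions never have to be
analyzed. The proof relies on no outside results and no computer checks.

\textbf{Related Work}. The proof in \cite{CW23} groups pairs of voters into
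colors, according to the connected components of an auxiliary graph. It then
establishes two theorems showing that certain colors form bicliques, reduces
arbitrary cycles to triangles, and excludes two-colored triangles. These steps
rest on five case analyses of partially filled matrices, two of them done by
computer. We retain the starting point of that proof, a boolean variable for
each pair of voters, which Magiera and Faliszewski \cite{MF19} used earlier for
top-monotonic elections. The passage from an axis to full rankings is due to
Elkind et al.~\cite{EFLO15}. Our Lemma~\ref{lem:rankings} is the approval case of
their result, and its proof restates the construction in the appendix of
\cite{CW23} as a sequence of stable sorts.

The problem of finding the axis has also been studied under other names. It
amounts to permuting the rows and columns of a 0-1 matrix so as to avoid the
$2 \times 2$ identity submatrix; see \cite{KRW95} and the introduction of
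\cite{HHL22}. Beresnev and Davydov \cite{BD79} reported an algorithm in 1979. We
have not seen their paper, and doubts about its completeness are recorded in
\cite{CW23}. Hell, Huang, Lin and McConnell \cite{HHLM20} recognize the same
matrices in polynomial time, as \emph{cocomparability bigraphs}. Their work is
the closest to ours. They use essentially the constraints of our
Lemma~\ref{lem:start}, and prove that these have an acyclic solution whenever
they have a solution. Hence, Corollary~\ref{cor:char} is their result in a
different language. Their proof tracks a third vertex along pairs of walks,
derives from this how implication classes interact, and then orients the classes
in two stages, using shortest-cycle arguments. A version for symmetric matrices,
with a longer proof, appears in \cite{HHL22}. In hypergraph terms, the problem
is that of recognizing $ABA$-free hypergraphs \cite{DKPS25}.

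Two classical ideas lie behind our argument. The first is the theorem of
Ghouila-Houri \cite{GH62} that a graph with a quasi-transitive orientation has a
transitive one. Our Lemma~\ref{lem:triangle} is a one-step analogue of the
Triangle Lemma from the theory of such graphs \cite[Chapter~5]{Gol80}, which
also has counterparts in \cite{CW23,HHLM20}. The second is running Quicksort
\cite{Hoa62} on a non-transitive tournament, as Ailon, Charikar and Newman
\cite{ACN08} do for approximate rank aggregation. What we add is that, once
nested ballots are compared by inclusion, every partition step preserves all the
constraints.

\textbf{Technical Overview}. We relax the axis to a tournament on the voters. We
call it \emph{consistent} if, for any candidates $a$ and $b$, all edges between
the voters who approve $a$ but not $b$ and those who approve $b$ but not $a$
point the same way. It suffices to find a consistent tournament without directed
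triangles (Section~\ref{sec:prelims}). Consistency alone is a system of
two-variable equations. It leaves the edges between nested ballots free, and we
direct these toward the larger ballot (Section~\ref{sec:start}). Then, for each
voter $p$ in turn, we reverse all edges that form a directed triangle with $p$.
This destroys the triangles through $p$ and creates no new ones. The key lemma
shows that the edges belonging to a pair of candidates are either all reversed
or all left alone, so consistency survives (Section~\ref{sec:pivot}).
Fig.~\ref{fig:example} shows an example.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, thick,
    voter/.style={circle, draw, inner sep=2pt}]
  \node at (-3, 0.75) {$\begin{array}{c|cccc}
      & 1 & 2 & 3 & 4 \\ \hline
    a & \mathbf{1} & \mathbf{1} & 0 & 0 \\
    b & 0 & 0 & \mathbf{1} & 0 \\
    c & 0 & 0 & 0 & \mathbf{1} \\
    d & 0 & \mathbf{1} & 0 & 0
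  \end{array}$};
  \node[voter] (u1) at (0, 1.5) {1};
  \node[voter] (u2) at (1.8, 1.5) {2};
  \node[voter] (u3) at (1.8, 0) {3};
  \node[voter] (u4) at (0, 0) {4};
  \draw[->] (u1) -- (u2); \draw[->] (u3) -- (u4);
  \draw[->] (u4) -- (u1); \draw[->] (u4) -- (u2);
  \draw[->, red] (u1) -- (u3); \draw[->, red] (u2) -- (u3);
  \node[voter] (w1) at (4, 1.5) {1};
  \node[voter] (w2) at (5.8, 1.5) {2};
  \node[voter] (w3) at (5.8, 0) {3};
  \node[voter] (w4) at (4, 0) {4};
  \draw[->] (w1) -- (w2); \draw[->] (w3) -- (w4);
  \draw[->] (w4) -- (w1); \draw[->] (w4) -- (w2);
  \draw[->, red] (w3) -- (w1); \draw[->, red] (w3) -- (w2);
\end{tikzpicture}
\caption{Four ballots (left, one per column), a consistent tournament (middle),
and the result of pivoting at voter $4$ (right). The red edges belong to the
candidate pair $a, b$ and are reversed together. Along the resulting axis
$3, 4, 1, 2$, Lemma~\ref{lem:rankings} produces the rankings $bcad$, $cbad$,
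$acbd$, $adcb$.}
\label{fig:example}
\end{figure}

\section{Preliminaries}\label{sec:prelims}

Let $V = \{1, \ldots, n\}$ be a set of voters and $C$ a set of $m$ candidates.
An \emph{approval profile} assigns to each voter $v$ a \emph{ballot}
$A_v \subseteq C$. For distinct candidates $a, b$, write
\[
  V_{ab} = \{v \in V : a \in A_v \text{ and } b \notin A_v\}.
\]
A \emph{ranking} is a strict linear order on $C$. Rankings $(\succ_v)_{v \in V}$
\emph{extend} the profile if $a \succ_v b$ whenever $v \in V_{ab}$. They are
\emph{single-crossing} if there is a linear order on $V$, the \emph{axis}, along
which the comparison between any two candidates switches at most once. The
profile is PSC if it is extended by single-crossing rankings.

A \emph{tournament} on $V$ has exactly one of the edges $u \to v$ and $v \to u$
for any distinct $u, v \in V$. For sets of voters $X, Y$, we write $X \to Y$ if
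$x \to y$ for all $x \in X$ and $y \in Y$, and we omit the braces around
singletons. A \emph{triangle} always means a directed cycle of length three.
Tournaments without triangles are the same as linear orders, where $u \to v$
means that $u$ comes before $v$.

A tournament is \emph{consistent} if $V_{ab} \to V_{ba}$ or $V_{ba} \to V_{ab}$
holds for all distinct $a, b \in C$. Equivalently, a single edge from $V_{ab}$
to $V_{ba}$ always implies $V_{ab} \to V_{ba}$. Consistent linear orders are the
seemingly single-crossing axes of \cite{EFLO15}.

\begin{lemma}\label{lem:rankings}
Every PSC profile has a consistent linear order. Conversely, from a consistent
linear order one can compute, in time $O(nm)$, single-crossing rankings that
extend the profile.
\end{lemma}

\begin{proof}
Take single-crossing rankings that extend the profile. On their axis, one of the
sets $\{v : a \succ_v b\} \supseteq V_{ab}$ and
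$\{v : b \succ_v a\} \supseteq V_{ba}$ entirely precedes the other. Hence, the
axis is consistent.

Conversely, number the voters along a consistent linear order. Give each
candidate the 0-1 string whose $v$-th entry is $1$ if voter $v$ approves it. Let
$\succ_0$ rank the candidates in decreasing lexicographic order of their
strings, with ties broken arbitrarily. For $v = 1, \ldots, n$, obtain $\succ_v$
from $\succ_{v-1}$ by moving $A_v$ to the top, keeping the order within $A_v$
and within $C \setminus A_v$. These rankings extend the profile, and computing
them takes time $O(nm)$ with radix sort.

Now suppose that $a \succ_0 b$. If $V_{ba}$ is empty, then $b$ never overtakes
$a$. Otherwise, it first does so at voter $j = \min V_{ba}$. By the choice of
$\succ_0$, the first voter of $V_{ab} \cup V_{ba}$ lies in $V_{ab}$. By
consistency, all of $V_{ab}$ precedes $j$, so $a$ never overtakes $b$ again.
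\qed
\end{proof}

\section{Consistency by Boolean Equations, Good Tournaments}\label{sec:start}

In this section, we set transitivity aside and find a consistent tournament with
one extra property. We call a tournament \emph{good} if it is consistent and
\begin{equation}\label{eq:good}
  A_v \not\subseteq A_u \quad
  \text{for every edge $u \to v$ that lies on a triangle.}
\end{equation}

\begin{lemma}\label{lem:start}
If the ballots are pairwise distinct, then in time $O(n^2m^2)$ one can either
find a good tournament or determine that no consistent tournament exists.
\end{lemma}

\begin{proof}
Take a boolean variable $t_{uv}$, standing for $u \to v$, for each ordered pair
of distinct voters, and a variable $s_{ab}$ for each ordered pair of distinct
candidates. The consistent tournaments are exactly those described by solutions
of
\[
  t_{uv} \neq t_{vu} \quad (u \neq v), \qquad\qquad
  t_{uv} = s_{ab} \quad (u \in V_{ab},\ v \in V_{ba}).
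\]
Each of these $O(n^2m^2)$ constraints says that two variables are equal or that
they differ. Such a system is solved in linear time: in each connected
component, set one variable arbitrarily, propagate, and check for a conflict.

Suppose that we find a solution. Voters in $V_{ab}$ and $V_{ba}$ never have
nested ballots, so an edge between nested ballots has no bearing on consistency.
Direct each such edge from the smaller ballot to the larger one. As the ballots
are distinct, every edge $u \to v$ now satisfies $A_v \not\subseteq A_u$.
\qed
\end{proof}

\section{Transitivity by Pivoting}\label{sec:pivot}

We now turn a good tournament into a consistent linear order. We first prove the
key lemma, and then use it to remove the triangles one voter at a time.

\subsection{Triangles in Good Tournaments}

If one edge between $V_{ab}$ and $V_{ba}$ forms a triangle with a voter $p$,
then all of them do:

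\begin{lemma}\label{lem:triangle}
Let $p \to x \to y \to p$ be a triangle in a good tournament, with
$x \in V_{ab}$ and $y \in V_{ba}$. Then $V_{ba} \to p \to V_{ab}$.
\end{lemma}

\begin{proof}
The edge $x \to y$ gives $V_{ab} \to V_{ba}$. Hence, $p \notin V_{ab}$ because
$y \to p$, and $p \notin V_{ba}$ because $p \to x$. So $p$ approves both or
neither of $a$ and $b$.

We may assume that $p$ approves neither. Otherwise, complement all ballots and
reverse all edges. This swaps the two voter sets of every candidate pair and
reverses all inclusions between ballots, so the tournament stays good. The
hypothesis then holds with $x$ and $y$ exchanged, and the conclusion is
unchanged.

By \eqref{eq:good} for the edge $y \to p$, there is a candidate
$c \in A_p \setminus A_y$. Note that $p$ lies in both $V_{ca}$ and $V_{cb}$.
\begin{enumerate}
\item Since $y \in V_{bc}$, the edge $y \to p$ gives $V_{bc} \to V_{cb}$.
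\item If some $u \in V_{ab}$ approved $c$, then $u \in V_{cb}$, so $y \to u$ by
      step~1. This contradicts $V_{ab} \to V_{ba}$. Hence,
      $V_{ab} \subseteq V_{ac}$.
\item In particular $x \in V_{ac}$, so the edge $p \to x$ gives
      $V_{ca} \to V_{ac}$.
\item If some $w \in V_{ba}$ approved $c$, then $w \in V_{ca}$, so $w \to x$ by
      step~3. This contradicts $V_{ab} \to V_{ba}$. Hence,
      $V_{ba} \subseteq V_{bc}$.
\end{enumerate}
Steps 1 and 4 give $V_{ba} \to p$, and steps 2 and 3 give $p \to V_{ab}$.
\qed
\end{proof}

\subsection{Pivots Preserve Consistency, the Main Result}

Given a tournament and a voter $p$, let $L = \{v : v \to p\}$ and
$R = \{v : p \to v\}$. To \emph{pivot at $p$} is to reverse every edge that goes
from $R$ to $L$.

\begin{lemma}\label{lem:pivot}
Pivoting at $p$ creates no new triangles and leaves none through $p$. If the
tournament was good, then it remains good.
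\end{lemma}

\begin{proof}
After the pivot, we have $L \to p \to R$ and $L \to R$. Hence, every triangle
lies inside $L$ or inside $R$, where no edge has changed. This proves the first
claim, and also shows that \eqref{eq:good} is preserved.

For consistency, suppose that $V_{ab} \to V_{ba}$ before the pivot. If none of
these edges is reversed, there is nothing to prove. If one of them, $x \to y$,
is reversed, then $p \to x \to y \to p$ was a triangle. By
Lemma~\ref{lem:triangle}, $V_{ab} \subseteq R$ and $V_{ba} \subseteq L$, so
$V_{ba} \to V_{ab}$ after the pivot.
\qed
\end{proof}

The main theorem of \cite{CW23} follows.

\begin{theorem}\label{th:main}
Given any approval profile, one can in polynomial time either compute
single-crossing rankings that extend it, together with their axis, or determine
that no such rankings exist.
\end{theorem}

\begin{proof}
We may assume that the ballots are distinct. Indeed, a voter who repeats
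another's ballot can be deleted, and later reinserted next to that voter with
the same ranking.

Apply Lemma~\ref{lem:start}. If no consistent tournament exists, then the
profile is not PSC, by Lemma~\ref{lem:rankings}. Otherwise, take the good
tournament and pivot once at each voter, in any order. By
Lemma~\ref{lem:pivot}, the result is consistent and has no triangles. It is
therefore a consistent linear order, and Lemma~\ref{lem:rankings} supplies the
rankings. The total time is $O(n^2m^2 + n^3)$.
\qed
\end{proof}

Since deleting voters preserves consistency, the same argument recovers the
characterization of Hell et al.~\cite{HHLM20}.

\begin{corollary}\label{cor:char}
An approval profile is PSC if and only if it has a consistent tournament.
\end{corollary}

\begin{remark}
A pivot only reverses edges that form a triangle with the pivot voter. So, after
pivoting at $p$, all later pivots act on $L$ and $R$ separately. The $n$ pivots
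are thus a run of Quicksort that uses the tournament of Lemma~\ref{lem:start} to
answer comparisons. Implemented in this way, they take time $O(n^2)$, and the
whole algorithm takes time $O(n^2m^2)$.
\end{remark}

\begin{remark}
Condition \eqref{eq:good} cannot be dropped. In Fig.~\ref{fig:example}, make the
ballot of voter $4$ empty and reverse the edge $4 \to 2$ of the middle
tournament. It is still consistent, but pivoting at $4$ gives the order
$2, 3, 4, 1$. This puts $V_{ba} = \{3\}$ between the two voters of
$V_{ab} = \{1, 2\}$.
\end{remark}

\section{Conclusions and Future Work}

Single-crossing rankings, when they exist, can be recovered from approval
ballots by solving two-variable equations and then sorting. The equations see
every obstruction, and sorting supplies transitivity.

Constantinescu and Wattenhofer \cite{CW23} also ask about ballots with three
levels of approval, which we have not addressed. Consistent tournaments can be
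found for such ballots by the same equations. However, the proof of
Lemma~\ref{lem:triangle} uses that two tied candidates are tied at the top or at
the bottom of the ballot. It would be interesting to know whether some
replacement for \eqref{eq:good} can handle ties in the middle.

\end{document}
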